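# The Implicit Bias of SCENT: Entropic Risk Minimization Learns a Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

SCENT (Wei et al., 2026) minimizes an average of log-expectation-exponential losses. It keeps one dual variable per example and updates it in the geometry of $e^{-\nu}$. Its analysis assumes bounded scores, and there the geometry governs the speed of convergence. We ask what the geometry selects when the scores are linear and unconstrained, so that the objective may have no minimizer. The answer is a support vector machine (SVM), although the objective contains no hinge, margin or regularizer. We prove that:

1. SCENT tracks the optimum of a cross-entropy loss whose number of negatives grows with time.
2. Its rescaled iterates approach the minimizers of the Crammer–Singer hinge loss on every data set, and converge to an explicit one on almost every data set.
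3. With a harmonic primal step size, they converge on every data set to the soft-margin SVM with any prescribed parameter $C$.

These results hold with exact updates and also with a single sampled negative per step. In contrast, the flows of gradient descent, ASGD and SOX can misclassify all but one example of a separable data set.

## 1. Introduction

We study compositional entropic risk minimization (CERM) with linear scores and no constraint:

$$
\min_{w\in\mathbb R^d}F_{\rm CERM}(w):=\operatorname{avg}_i\log m_i(w),\qquad m_i(w):=\frac1K\sum_{k=1}^Ke^{\langle x_{ik},w\rangle}. \tag{1}
$$

Here $\operatorname{avg}_i$ is the average over the anchors $i\in[n]$, and $\|x_{ik}\|\le1$.

Two examples motivate (1). In multi-class classification, $\langle x_{ik},w\rangle$ is the logit of class $k$ minus the logit of the true class. Keeping the true class in the sum gives softmax regression, and dropping it gives the average negative log-odds. In contrastive learning with a bilinear similarity on frozen features, the global and decoupled losses (Yuan et al., 2022; Yeh et al., 2022) have the form (1), with $k$ ranging over negatives only.

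Let $h_i(w)=\max_k\langle x_{ik},w\rangle$, so that $-h_i(w)$ is the margin of anchor $i$. The hinge loss of Crammer and Singer (2001) is

$$
H(u)=\operatorname{avg}_i\ell_i(u),\qquad \ell_i(u)=(1+h_i(u))_+,\qquad H_*=\min H. \tag{2}
$$

Since $h_i-\log K\le\log m_i\le h_i$, problem (1) is unbounded below exactly when some $u$ has positive average margin. Equivalently, $H_*<1$: some classifier has smaller hinge loss than the zero vector. This is a mild condition once the positive is left out of the sum.

Wei et al. (2026) solve CERM through the jointly convex objective

$$
F(w,\nu)=\operatorname{avg}_i\big[e^{-\nu_i}m_i(w)+\nu_i\big]. \tag{3}
$$

Their algorithm SCENT takes gradient steps in $w$ and proximal mirror steps in $\nu$, with mirror map $e^{-\nu}$. The dual variables are meant only to estimate the normalizers $m_i$. When there is no minimizer, however, $w$ and $\nu$ both diverge, and the dual geometry decides how far $\nu$ lags behind. We therefore ask: *which classifier does SCENT learn?*

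Our contributions are the following.

- We identify the loss that SCENT implicitly minimizes. It is $\operatorname{avg}_i\log(1+A_tm_i(w))$, where $A_t$ is the accumulated dual step size. The suboptimality in this loss tends to zero on every data set (Theorem 3.5). With exact updates it is at most one nat, plus a norm term, at every iteration (Theorem 3.3).
- We determine the limit of $w_t/\log A_t$ for almost every data set, separable or not. It is a specific minimizer of $H$ (Theorem 4.3).
- We show that every soft-margin SVM is a limit of SCENT, with $C$ set by the primal step size (Theorem 4.4).
- We show that the Euclidean dual geometry leads to a different classifier, which can fail on separable data (Proposition 4.5).

## 2. Related Works

**Algorithms for CERM.** Besides SCENT, the main methods are alternating SGD on (3) (ASGD), its implicit variant (Fagan and Iyengar, 2018), the moving-average method SOX (Wang and Yang, 2022), and a softplus relaxation (Gladin et al., 2025). Their guarantees concern problems with a finite optimal value.

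**Implicit bias.** On separable data, gradient descent and SGD on the logistic loss converge in direction to the hard-margin SVM (Soudry et al., 2018; Nacson et al., 2019). Pesme et al. (2024) extend this to mirror flow with coercive potentials. Wang et al. (2026) show that annealing smoothed sign descent selects points of a barrier path, again on separable data.

The closest result is that of Ji and Telgarsky (2019), who treat arbitrary data. There the non-separable part contributes only a bounded offset, so on fully non-separable data the iterates stay bounded. In our setting the non-separable part determines the direction of divergence, the potential is not coercive, and it acts only on auxiliary variables. Molitor et al. (2019) and Lizama (2020) obtain margin maximization from hinge losses that are put into the objective explicitly.

**Unbounded objectives.** Gradient methods on a convex function that is unbounded below diverge linearly or faster, along the negative of the minimum-norm point of the closure of its gradients (Hirai and Sakabe, 2024; Sakabe, 2026). For $K=1$, problem (1) is the unhinged loss, whose weakness is studied by Long and Servedio (2021). Proposition 4.5 applies this known principle to the baselines. SCENT behaves differently (Table 1).

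**Borrowed ideas.** That a scaled logistic loss approximates the hinge loss is classical (Zhang et al., 2003). Our selection rule is a truncated form of the nucleolus (Schmeidler, 1969) and of the centroid selected by exponential penalties (Cominetti and San Martín, 1994). The last step in the proof of Theorem 4.3 adapts the multiplier argument of Soudry et al. (2018).

*Table 1. Limits of the rescaled iterates.*

| Method | Scale of $w$ | The limit minimizes |
|---|---|---|
| Gradient flow on (1) | $t$ | $\frac12\lVert v\rVert^2+\eta\operatorname{avg}_ih_i(v)$ |
| ASGD and SOX flow | $t$ | $\frac12\lVert v\rVert^2+\frac\eta2\operatorname{avg}_i\ell_i(v)^2$ |
| **SCENT, harmonic steps** | $\log t$ | $\frac12\lVert v\rVert^2+CH(v)$ |
| **SCENT, proportional steps** | $\log t$ | $H(v)$ |

## 3. The Implicit Objective of SCENT and its Convergence Analysis

Write $\pi_{i,t}=e^{-\nu_{i,t}}$, and start from $w_1=0$ and $\nu_0=0$. At iteration $t$, SCENT draws a uniformly random set $\mathcal B_t$ of $B$ anchors. For each $i\in\mathcal B_t$ it draws uniform indices $k,k'$, which may be independent or equal. With $z_{i,t}=e^{\langle x_{ik},w_t\rangle}$ and $z'_{i,t}=e^{\langle x_{ik'},w_t\rangle}$, it sets

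$$
\pi_{i,t}=\frac{\pi_{i,t-1}+\alpha_t}{1+\alpha_tz_{i,t}}\quad(i\in\mathcal B_t),\qquad
w_{t+1}=w_t-\frac{\eta_t}{B}\sum_{i\in\mathcal B_t}\pi_{i,t}z'_{i,t}x_{ik'}. \tag{4}
$$

The other dual variables do not change. The first formula is the closed form of the proximal step (Wei et al., 2026, Lemma B.2) for the divergence $D(a,b)=e^{-a}-e^{-b}+e^{-b}(a-b)$. Define

$$
a_t=\frac Bn\alpha_t,\qquad A_t=1+\sum_{s\le t}a_s,\qquad L_t=\log A_t .
$$

We call the primal steps **proportional** if $\eta_t=\eta a_t$, as in the original analysis, and **harmonic** if $\eta_t=Ca_t/A_t$. Let $u_0$ be a minimizer of $H$.

**Assumption 3.1.** One of the following regimes is used.

- **(E) Exact.** We have $B=n$ and $\alpha_t\equiv\alpha$, and $z_{i,t}$ and $z'_{i,t}x_{ik'}$ are replaced by $m_i(w_t)$ and $\nabla m_i(w_t)$. Proportional steps satisfy $\eta\alpha\le1/(14\Lambda)$, where $\Lambda=\log\big(3K(1+\|u_0\|^2/\eta)\big)$. Harmonic steps satisfy $C\alpha\le1/2$.
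- **(S) Stochastic.** Any $B\ge1$ is allowed, and $\alpha_t=\rho t^{-p}\min\{1,\min_i\pi_{i,t-1}\}$ with $p\in(1/2,1)$. The constant $\rho$ is small enough in terms of $n$, $K$, $p$, the constant $\eta$ or $C$, and a failure probability $\delta$.

In (E), every $\alpha$ is allowed with proportional steps once $\eta$ is small. The rule in (S) enforces the condition $\alpha_t\le\rho\min_ie^{-\nu_{i,t-1}}$ of the original analysis. In (S), all asymptotic statements hold with probability at least $1-\delta$. Constants in $O(\cdot)$ may depend on the data, the parameters and the trajectory, but not on $t$.

The mechanism is visible in (4). One visit raises $\pi_i$ by at most $\alpha_t$, so the normalizer estimate $e^{\nu_i}$ cannot fall much below $1/A_t$. This floor acts like the missing positive term of a cross-entropy loss. Accordingly, define

$$
R_A(w)=\operatorname{avg}_i\log\big(1+A\,m_i(w)\big). \tag{5}
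$$

This is the cross-entropy loss with $A$ negatives in place of $K$.

**Lemma 3.2.** For $A>1$ and $L=\log A$,

$$
L\,H(w/L)-\log K\le R_A(w)\le L\,H(w/L)+\log2. \tag{6}
$$

Moreover, with $\pi_i=e^{-\nu_i}$ and $\beta_i=\pi_i(m_i(w)+1/A)$,

$$
\Phi_A(w,\nu):=F(w,\nu)+\frac{\operatorname{avg}_i\pi_i}{A}+L-1=R_A(w)+\operatorname{avg}_i(\beta_i-1-\log\beta_i). \tag{7}
$$

In particular, $\min_\nu\Phi_A(w,\nu)=R_A(w)$.

Thus adding $1/A$ times the mirror map to (3) turns CERM into cross-entropy. Our first result makes this quantitative. The proofs for this section are in Appendix A.

**Theorem 3.3.** In regime (E) with proportional steps, for every $t\ge1$,

$$
R_{A_t}(w_{t+1})\le1+\min_w\Big\{R_{A_t}(w)+\frac{\|w\|^2}{2\eta A_t}\Big\},
$$

$$
H\Big(\frac{w_{t+1}}{L_t}\Big)-H_*\le\frac{1+\log 2K}{L_t}+\frac{L_t\|u_0\|^2}{2\eta A_t}.
$$

To remove the additive constant and to allow sampling, we write (4) as a perturbation of the exact update. Let $F_t=F(w_t,\nu_t)$, $g_t=\nabla_wF(w_t,\nu_t)$ and $\lambda_{i,t}=\pi_{i,t}m_i(w_t)$. Define the errors $e_t=(e^w_t,e^\pi_t)$ by

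$$
\Delta w_t:=w_{t+1}-w_t=-\eta_tg_t+e^w_t,\qquad \pi_{i,t}-\pi_{i,t-1}=a_t(1-\lambda_{i,t})+e^\pi_{i,t}. \tag{8}
$$

In (E) we have $e_t=0$. A sequence is *predictable* if its $t$-th term is determined before iteration $t$. Examples are $w_t$, $\nu_{t-1}$ and $L_t$.

**Lemma 3.4.** Under Assumption 3.1, with either type of primal step, the following hold.

- **(a)** The $a_t$ are bounded and $L_t=\Theta(\log t)$. Also $\pi_{i,t}\le2A_t$, and $\pi_{i,t}-\pi_{i,s}\le A_t-A_s+2$ for $s\le t$.
- **(b)** $\sup_tF_t<\infty$, $\|\nu_t\|=O(L_t)$, and $\sup_{t\ge s}F_t\le F_s+o(1)$ as $s\to\infty$.
- **(c)** $\sum_{s\le t}\|\Delta w_s\|^2=O(L_t)$.
- **(d)** $\sum_t\|e_t\|(\|e_t\|+\|\nu_t-\nu_{t-1}\|)<\infty$. For every predictable sequence $(v_t)$, we have $\sum_{s\le t}\langle e_s,v_s\rangle=O(1+\max_{s\le t}\|v_s\|)$.

**Theorem 3.5.** Under Assumption 3.1 with proportional steps, on every data set,

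$$
R_{A_t}(w_t)-\inf_wR_{A_t}(w)\to0,\qquad \frac{e^{\nu_{i,t}}}{m_i(w_t)+1/A_t}\to1\quad\text{for all }i.
$$

Furthermore, $(w_t,\nu_t)$ stays within distance $O(1)$ of the set $\{L_t\,(u,\ \ell(u)-\mathbf 1):u\in\arg\min H\}$, where $\ell=(\ell_1,\dots,\ell_n)$.

**Remark.** The dual variable estimates the normalizer plus $1/A_t$. The robust contrastive loss used by Wei et al. (2026) has a fixed constant $\varepsilon$ inside the logarithm. SCENT supplies such a constant by itself, and anneals it as $\varepsilon=1/A_t$. If $H$ has a unique minimizer $u$, the theorem gives $w_t=L_tu+O(1)$.

## 4. Analysis of the Limiting Classifier

The proofs for this section are in Appendix B.

### 4.1. Proportional Steps Select a Specific Hinge Minimizer

The hinge loss often has many minimizers, for instance when the data are separable. We need only that they agree on the individual losses.

**Assumption 4.1.** All minimizers $u$ of $H$ have the same loss vector $\xi=\ell(u)$.

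**Lemma 4.2.** Assumption 4.1 holds for all separable data and for all instances of softmax regression. For arbitrary data, it holds after the rescaling $x_{ik}\mapsto b_ix_{ik}$ for Lebesgue-almost every $b\in(0,1]^n$.

Index the pairs $(i,k)$ by $j$, and define the slacks $r_j(u)=\xi_i-1-\langle x_j,u\rangle$. The minimizers of $H$ are exactly the points with no negative slack. We select one of them by making the smallest slack as large as possible, then the next smallest, and so on, giving no credit for slack above 1.

Formally, let $U_0=\mathbb R^d$ and let $I_1$ be the set of all pairs. At stage $l=1,2,\dots$, let

$$
c_l=\max_{u\in U_{l-1}}\min\big(\{1\}\cup\{r_j(u):j\in I_l\}\big),
$$

and let $U_l$ be the set of maximizers.

- If $c_l<1$, put $J_l=\{j\in I_l:r_j\equiv c_l\text{ on }U_l\}$ and $I_{l+1}=I_l\setminus J_l$, and continue.
- If $c_l=1$, stop, and let $u_*$ be the point of least norm in $U_l$.

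The procedure terminates, and $u_*$ minimizes $H$ (Appendix B.1).

**Theorem 4.3.** Under Assumptions 3.1 and 4.1 with proportional steps,

$$
w_t=L_tu_*+O(\sqrt{L_t}).
$$

**Remark.** The limit does not depend on the step-size constants, the batch size or the sampling. Three cases illustrate it.

- On separable data, $\xi=0$ and $c_1=1$. Then $u_*$ is twice the hard-margin SVM solution.
- For softmax regression, $\xi=\mathbf 1$. Then $u_*$ is the maximum-margin direction of the separable part of the data, as for gradient descent (Ji and Telgarsky, 2019).
- In general, $u_*$ need not point along the least-norm hinge minimizer. For $K=1$ and the four vectors $(-1,0),(-1,0),(1,0),(0,-1)$, that minimizer is $(1,1)$, whereas $u_*=(1,2)$.

### 4.2. Harmonic Steps Select the Soft-Margin SVM

**Theorem 4.4.** Under Assumption 3.1 with harmonic steps, on every data set,

$$
w_t=L_tu_C+O(\sqrt{L_t}),\qquad u_C=\arg\min_u\ \tfrac12\|u\|^2+C\,H(u).
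$$

**Remark.** In regime (E), this is SCENT with a constant dual step and the classical primal step $\eta_t=C/(t+1/\alpha)$. In regime (S), the algorithm solves the Crammer–Singer problem without ever searching for the most violating class.

### 4.3. Comparison with Gradient Descent, ASGD and SOX

ASGD changes $\nu_i$ by $\gamma(ze^{-\nu_i}-1)$, where $z$ is the sampled exponential. SOX replaces $e^{\nu_i}$ by $(1-\gamma)e^{\nu_i}+\gamma z$, which agrees with ASGD to first order in $\gamma$. With primal step $\eta\gamma$, both have the mean flow

$$
\dot w=-\eta\nabla_wF(w,\nu),\qquad\dot\nu_i=e^{-\nu_i}m_i(w)-1. \tag{9}
$$

**Proposition 4.5.** The flow $\dot w=-\eta\nabla F_{\rm CERM}(w)$ and the flow (9) each satisfy $w(t)=tv+O(\sqrt t)$, where $v$ is the minimizer in the corresponding row of Table 1. For every $\eta>0$ and $n\ge2$, there is a separable data set on which both flows misclassify $n-1$ anchors at all large times.

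**Remark.** By Theorem 4.3, SCENT with proportional steps eventually classifies every separable data set correctly. The choice of dual geometry therefore changes the learned classifier.

## 5. Conclusion and Discussion

The mirror map of SCENT acts as the positive term of a cross-entropy loss. As its weight decays, that loss becomes a hinge loss, and the primal step size determines which SVM is reached.

The results have limits. They concern linear scores with finite support, and the convergence in direction is logarithmic, as is usual for implicit bias. With proportional steps and without Assumption 4.1, we prove convergence to the set of hinge minimizers but not to one point. The baselines are analyzed only as flows. Finally, the experiments of Wei et al. (2026) combine sampled negatives with a constant dual step, which neither regime covers, so we do not claim to explain their empirical gains.

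## Appendix A. Proofs of Results in Section 3

We use **Hoffman's bound** (Hoffman, 1952). For each matrix $M$ there is a constant $c_M$ such that, whenever $\{y:My\le b\}$ is nonempty, the distance from any $y$ to this set is at most $c_M\|(My-b)_+\|_\infty$.

Write $F_t^-=F(w_t,\nu_{t-1})$, so that $F_1^-=1$. Expanding $D$ shows that, for every $\nu\in\mathbb R$,

$$
\begin{aligned}
D(\nu,\nu_{i,t})-D(\nu,\nu_{i,t-1})&=(\pi_{i,t}-\pi_{i,t-1})(\nu-\nu_{i,t})-D(\nu_{i,t},\nu_{i,t-1})\\
&\le(\pi_{i,t}-\pi_{i,t-1})(\nu-\nu_{i,t}).
\end{aligned}\tag{10}
$$

Convexity of $F$ gives, for every $(w,\nu)$,

$$
\langle g_t,w-w_t\rangle+\operatorname{avg}_i(1-\lambda_{i,t})(\nu_i-\nu_{i,t})\le F(w,\nu)-F_t. \tag{11}
$$

### A.1. Proof of Lemma 3.2

Inequality (6) follows from $e^{h_i}/K\le m_i\le e^{h_i}$ and $y_+\le\log(1+e^y)\le y_++\log2$. Identity (7) follows from $\nu_i+L=\log(1+Am_i)-\log\beta_i$. ∎

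### A.2. Proof of Theorem 3.3

**Descent.** Consider regime (E) with either type of step, and let $\bar\lambda_t=\operatorname{avg}_i\lambda_{i,t}$. By (8), $\pi_{i,t}\le A_t$. The dual update is a proximal step, so $F_t\le F_t^-$.

Suppose $\eta_t\bar\lambda_t\le1/2$. Since $\|g_t\|\le\bar\lambda_t$, we have $\|\Delta w_t\|\le1/2$. Using $e^y\le1+y+y^2$ for $y\le1$,

$$
F^-_{t+1}\le F_t-\eta_t\|g_t\|^2+\bar\lambda_t\|\Delta w_t\|^2\le F_t-\frac{\|\Delta w_t\|^2}{2\eta_t}. \tag{12}
$$

For proportional steps, we prove $\bar\lambda_t\le7\Lambda$ by induction. This implies $\eta_t\bar\lambda_t\le1/2$. The base case is $\bar\lambda_1=1$. Assume the claim up to time $t$, and write $A=A_t$ and $L=L_t$.

**Upper bound.** Fix $(w,\nu)$ and set

$$
V_s=\frac{\|w_{s+1}-w\|^2}{2\eta}+\operatorname{avg}_iD(\nu_i,\nu_{i,s}).
$$

By (10), (11) and (12), for $s\le t$,

$$
V_s-V_{s-1}\le\alpha\big(F(w,\nu)-F_s\big)+\frac{\|\Delta w_s\|^2}{2\eta}\le\alpha\big(F(w,\nu)-F^-_{t+1}\big).
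$$

Also $V_0=\|w\|^2/(2\eta)+\operatorname{avg}_i(e^{-\nu_i}+\nu_i)-1$. Summing over $s$ and adding $F^-_{t+1}\le1$ gives

$$
AF^-_{t+1}\le A\operatorname{avg}_i\big[e^{-\nu_i}(m_i(w)+1/A)+\nu_i\big]+\frac{\|w\|^2}{2\eta}.
$$

Minimizing over $\nu$ yields $F^-_{t+1}+L\le1+R_A(w)+\|w\|^2/(2\eta A)$.

**Lower bound.** Let $\mu_i=\pi_{i,t}m_i(w_{t+1})$. Since $\pi_{i,t}\le A$, we have $\log(1+Am_i(w_{t+1}))\le L+\nu_{i,t}+\log(1+\mu_i)$. Hence

$$
R_A(w_{t+1})+\operatorname{avg}_i\big(\mu_i-\log(1+\mu_i)\big)\le F^-_{t+1}+L\le1+\min_w\Big\{R_A(w)+\frac{\|w\|^2}{2\eta A}\Big\}. \tag{13}
$$

This is the first claim at time $t$. The second follows from (6) with $w=Lu_0$.

**Closing the induction.** By (4), $\lambda_{i,t+1}$ is a convex combination of $\mu_i$ and $1$. Therefore

$$
\lambda_{i,t+1}\le\max\{\mu_i,1\}\le1+2\big(\mu_i-\log(1+\mu_i)\big).
$$

By (13), $\bar\lambda_{t+1}\le3+2E$, where $E$ is the minimum in (13) minus $\inf R_A$. Put $b=\|u_0\|^2/\eta$.

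- If $A<b^2$, the choice $w=0$ gives $E\le\log(1+A)\le2\log(1+b)$.
- If $A\ge b^2$, the choice $w=Lu_0$ and (6) give $E\le\log2K+L^2/(2\sqrt A)\le\log2K+8/e^2$.

In both cases $E\le2\Lambda$. Since $\Lambda>1$, we get $\bar\lambda_{t+1}\le7\Lambda$. ∎

### A.3. Proof of Lemma 3.4

In both regimes, $\|\nu_t\|=O(L_t)$ will follow from $\nu_{i,t}\ge-L_t-\log2$ and $\operatorname{avg}_i\nu_{i,t}\le F_t=O(1)$.

**Regime (E).** Inequality (12) holds for all $t$. For proportional steps this was shown above. For harmonic steps it follows by induction: $F_t\le1$ gives $\bar\lambda_t\le1+L_t\le A_t$, so $\eta_t\bar\lambda_t\le C\alpha\le1/2$.

Thus $F_t$ is nonincreasing. Summing (12) and using $F^-_{t+1}\ge-L_t$ gives (c). Part (a) follows from (8) and $A_t=1+\alpha t$, and (d) is trivial.

**Regime (S).** Until the event $\{\tau=\infty\}$ is introduced below, constants depend only on $n$, $K$, $p$, and $\eta$ or $C$. Let $\rho_t=\rho t^{-p}$ with $\rho\le1$, and let

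$$
Z_{i,t}=\sum_{s\le t}\big(\alpha_s\mathbf 1\{i\in\mathcal B_s\}-a_s\big).
$$

This is a martingale of total variance $O(\rho^2)$. By (4),

$$
\pi_{i,t}-\pi_{i,s}\le A_t-A_s+Z_{i,t}-Z_{i,s}\qquad(0\le s\le t). \tag{14}
$$

Let $\tau$ be the first $t$ at which $F_t^->2$ or $\max_i|Z_{i,t-1}|>1$. The event $\{t<\tau\}$ is determined before iteration $t$. On it, $\pi_{i,t-1}\le A_{t-1}+1\le t+1$. Together with $F_t^-\le2$, this gives

$$
\pi_{i,t-1}e^{\langle x_{ik},w_t\rangle}\le b_t:=nK\big(2+\log(t+1)\big)\quad\text{for all }i,k.
$$

Put $\varepsilon_t=\rho_tb_t$. Then $\sum_tb_t^2\varepsilon_t^2=O(\rho^2)$, and we may assume $\varepsilon_t\le1$. By the choice of $\alpha_t$, each of $\alpha_tz_{i,t}$, $\alpha_t/\pi_{i,t-1}$ and $\alpha_tb_t$ is at most $\varepsilon_t$. So for $t<\tau$ and $i\in\mathcal B_t$,

$$
\nu_{i,t}-\nu_{i,t-1}=\log(1+\alpha_tz_{i,t})-\log\Big(1+\frac{\alpha_t}{\pi_{i,t-1}}\Big)=\alpha_t\Big(z_{i,t}-\frac1{\pi_{i,t-1}}\Big)+O(\varepsilon_t^2).
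$$

In particular, $\pi_{i,t}=\pi_{i,t-1}(1+O(\varepsilon_t))$ for all $i$. Replacing $\pi_{i,t}$ by $\pi_{i,t-1}$ therefore changes each of the following by $O(\varepsilon_t^2)$: the primal step in (4), the dual increment $\alpha_t(1-\pi_{i,t}z_{i,t})$, and the drift terms in (8).

Write $\lambda_i^-=\pi_{i,t-1}m_i(w_t)$. The increments of $w$, $\pi_i$ and $\nu_i$ are $O(\varepsilon_t)$. Up to $O(\varepsilon_t^2)$, their conditional means are, respectively,

$$
-\eta_t\nabla_wF(w_t,\nu_{t-1}),\qquad a_t(1-\lambda_i^-),\qquad-\frac{a_t(1-\lambda^-_i)}{\pi_{i,t-1}}.
$$

It follows that $e_t=O(\varepsilon_t)$, with conditional mean $O(\varepsilon_t^2)$.

The gradient and Hessian of $F$ are $O(b_t)$ within bounded distance of $(w_t,\nu_{t-1})$. Hence $F_t-F_t^-$ and $F^-_{t+1}-F^-_t$ are $O(b_t\varepsilon_t)$. The conditional mean of the latter is at most

$$
-\eta_t\|\nabla_wF(w_t,\nu_{t-1})\|^2-a_t\operatorname{avg}_i\frac{(1-\lambda_i^-)^2}{\pi_{i,t-1}}+O(b_t\varepsilon_t^2)\le O(b_t\varepsilon_t^2).
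$$

So $F^-_{t\wedge\tau}-1$ is a martingale of total variance $O(\rho^2)$, plus a drift whose positive increments sum to $O(\rho^2)$. By Doob's maximal inequality, $\Pr(\tau<\infty)=O(\rho^2)\le\delta$ for small $\rho$.

Now work on $\{\tau=\infty\}$. The martingale converges almost surely, which gives (b). The bounds on $\pi$ in (a) follow from (14). Part (c) and the first claim in (d) follow from $\sum_t\varepsilon_t^2<\infty$.

For the second claim in (d), let $M_s=1+\max_{r\le s}\|v_r\|$. The series $\sum_s\mathbf 1\{s<\tau\}\langle e_s,v_s\rangle/M_s$ is an $L^2$-bounded martingale plus an absolutely summable drift, so it converges almost surely. Since $M_s$ is nondecreasing, Abel summation gives $\sum_{s\le t}\langle e_s,v_s\rangle=O(M_t)$.

Finally, $\nu_{i,t}\le(n-1)L_t+O(1)$. Hence $a_t\ge c\rho_tA_{t-1}^{1-n}$ for some $c>0$, and so $A_t^n-A_{t-1}^n\ge c\rho_t$. With $A_t\le1+t$, this gives $L_t=\Theta(\log t)$. ∎

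### A.4. A Moving Comparator

Let $\Delta L_t=L_t-L_{t-1}$. Then $a_t/A_t\le\Delta L_t\le a_t/A_{t-1}$, and these three quantities are of the same order. Fix $u\in\mathbb R^d$ and an offset $(w',\nu')$. Put $\xi=\ell(u)$ and

$$
w_t^\circ=L_tu+w',\qquad\nu_t^\circ=L_t(\xi-\mathbf 1)+\nu',\qquad\pi^\circ_{i,t}=e^{-\nu^\circ_{i,t}}.
$$

Define

$$
W_t=\tfrac12\|w_{t+1}-w^\circ_t\|^2,\qquad D_t=\operatorname{avg}_iD(\nu^\circ_{i,t},\nu_{i,t}),\qquad N_t=1+\max_{s\le t}\|w_s-w_s^\circ\|.
$$

Note that $N_t=O(1+\max_{s\le t}\sqrt{W_s})$.

**Lemma A.1.** We have

$$
W_t-W_{t-1}\le\eta_t\langle g_t,w_t^\circ-w_t\rangle-\Delta L_t\langle u,w_t-w^\circ_t\rangle+\tfrac12\|\Delta w_t\|^2+\langle e_t^w,w_t-w_t^\circ\rangle,
$$

$$
\begin{aligned}
D_t-D_{t-1}\le{}&a_t\operatorname{avg}_i\Big[(1-\lambda_{i,t})(\nu^\circ_{i,t}-\nu_{i,t})+\frac{\pi^\circ_{i,t}-\pi_{i,t}}{A_t}+\frac{\xi_i\pi_{i,t-1}}{A_{t-1}}\Big]\\
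&+O(\Delta L_t)+\operatorname{avg}_ie^\pi_{i,t}(\nu^\circ_{i,t}-\nu_{i,t}).
\end{aligned}
$$

*Proof.* For the first inequality, expand the squares and drop $-\frac12\Delta L_t^2\|u\|^2$. For the second, apply (10) with $\nu=\nu^\circ_{i,t}$, and add the change caused by moving the comparator:

$$
D(\nu^\circ_{i,t},\nu_{i,t-1})-D(\nu^\circ_{i,t-1},\nu_{i,t-1})=\pi^\circ_{i,t}-\pi^\circ_{i,t-1}+\pi_{i,t-1}(\xi_i-1)\Delta L_t.
$$

Since $\pi^\circ_{i,t}/A_t=e^{-\nu_i'}A_t^{-\xi_i}$ is nonincreasing, $\pi^\circ_{i,t}-\pi^\circ_{i,t-1}\le a_t\pi^\circ_{i,t}/A_t$. By Lemma 3.4(a), $-\pi_{i,t-1}\Delta L_t\le-a_t\pi_{i,t}/A_t+O(\Delta L_t)$. Bound the remaining term with $\Delta L_t\le a_t/A_{t-1}$. ∎

By Lemma 3.4(b) and (d), the terms containing $e_s$ sum over $s\le t$ to $O(N_t+L_t)$. To see this, first replace $\nu_s$ by the predictable $\nu_{s-1}$, at a summable cost. The same bound holds if the dual error terms are divided by $A_s$.

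### A.5. Proof of Theorem 3.5

Take $u=u_0$ in Section A.4. For $A>1$ and $L=\log A$, define

$$
\begin{aligned}
\psi_A(w',\nu')&:=\Phi_A\big(Lu+w',\,L(\xi-\mathbf 1)+\nu'\big)-LH_*\\
&=\operatorname{avg}_i\Big[\frac1K\sum_kA^{1+\langle x_{ik},u\rangle-\xi_i}e^{\langle x_{ik},w'\rangle-\nu_i'}+A^{-\xi_i}e^{-\nu_i'}+\nu_i'-1\Big].
\end{aligned}
$$

Every exponent of $A$ is nonpositive, so $\psi_A$ is nonincreasing in $A$. By Lemma 3.2, $\inf\psi_A=\inf R_A-LH_*\ge-\log K$. Set

$$
\Gamma=\inf_{A>1}\inf\psi_A,\qquad\gamma_t=\Phi_{A_t}(w_t,\nu_t)-L_tH_*-\Gamma.
$$

Then $\gamma_t\ge\Phi_{A_t}(w_t,\nu_t)-\inf R_{A_t}\ge0$. By (7), the first two claims follow once we show that $\gamma_t\to0$.

**Convergence on average.** Let $V_t=W_t/\eta+D_t$. Sum Lemma A.1, and use (11) and Lemma 3.4(c):

$$
0\le V_t\le\sum_{s\le t}a_s\Big[\psi_{A_s}(w',\nu')-\Gamma-\gamma_s+\operatorname{avg}_i\frac{\xi_i\pi_{i,s-1}}{A_{s-1}}\Big]+O(L_tN_t). \tag{15}
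$$

The bracket is bounded above. Thus $V_t^*=\max_{s\le t}V_s$ satisfies $V^*_t=O(A_t+L_t\sqrt{V^*_t})$. This gives $V_t^*=O(A_t)$ and $L_tN_t=o(A_t)$.

With $X=\pi_{i,t}/A_t\in(0,2]$, we have

$$
O(1)\ge\frac{D(\nu^\circ_{i,t},\nu_{i,t})}{A_t}\ge X\big(\xi_iL_t+\nu_i'+\log X-1\big).
$$

Hence $\xi_i\pi_{i,t}/A_t=O(1/L_t)\to0$. Dividing (15) by $A_t$ now yields

$$
\limsup_{t\to\infty}\frac1{A_t}\sum_{s\le t}a_s\gamma_s\le\lim_{A\to\infty}\psi_A(w',\nu')-\Gamma.
$$

The infimum of the right side over rational offsets is zero. So the weighted averages of $\gamma_s$ tend to zero.

**Convergence at all times.** Fix $\epsilon\in(0,1/2)$. For large $t$, the times $s\le t$ with $A_s\ge(1-\epsilon)A_t$ have total weight $\sum a_s\ge\epsilon A_t$. One of them therefore has $\gamma_s=o(1)$. For this $s$, Lemma 3.4(a) and (b) give

$$
\gamma_t-\gamma_s=F_t-F_s+\operatorname{avg}_i\Big(\frac{\pi_{i,t}}{A_t}-\frac{\pi_{i,s}}{A_s}\Big)+(1-H_*)(L_t-L_s)\le3\epsilon+o(1).
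$$

Since $\epsilon$ is arbitrary, $\gamma_t\to0$.

**Distance to the hinge minimizers.** The set $\{(u,\ell(u)):u\in\arg\min H\}$ is the solution set of

$$
\xi_i\ge1+\langle x_{ik},u\rangle,\qquad\xi_i\ge0,\qquad\operatorname{avg}_i\xi_i\le H_*.
$$

The point $(w_t/L_t,\ \mathbf 1+\nu_t/L_t)$ violates each group of inequalities by $O(1/L_t)$:

- The first, because $\langle x_{ik},w_t\rangle-\nu_{i,t}\le\log(K\lambda_{i,t})$, and $\lambda_{i,t}\le\pi_{i,t}(m_i(w_t)+1/A_t)\to1$.
- The second, because $\pi_{i,t}\le2A_t$.
- The third, because $L_t+\operatorname{avg}_i\nu_{i,t}\le\Phi_{A_t}(w_t,\nu_t)+1=L_tH_*+O(1)$.

Hoffman's bound completes the proof. ∎

## Appendix B. Proofs of Results in Section 4

### B.1. Proof of Lemma 4.2 and Properties of $u_*$

*Proof of Lemma 4.2.* For separable data, $H_*=0$, so every minimizer has $\ell(u)=0$. In softmax regression each anchor has some $x_{ik}=0$. Then $\ell_i\ge1=\ell_i(0)$, so every minimizer has $\ell(u)=\mathbf 1$.

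For rescaled data, substitute $\xi_i=b_i\xi_i'$. Minimizing $H$ becomes the linear program

$$
\min\ \langle b,\xi'\rangle\quad\text{subject to}\quad\xi_i'\ge0,\quad\xi_i'-\langle x_{ik},u\rangle\ge1/b_i.
$$

The constraint normals do not depend on $b$. So the direction space $T$ of the optimal face belongs to a finite family that is independent of $b$. If $\xi'$ is not constant on that face, then $b$ is orthogonal to the nonzero projection of $T$ onto the $\xi'$ coordinates. This confines $b$ to finitely many proper subspaces. ∎

*Properties of the selection rule.* Suppose $c_l<1$. For each $j\in I_{l+1}$, some point of $U_l$ has $r_j>c_l$. Averaging these points gives $\hat u\in U_l$ with $r_j(\hat u)>c_l$ for all $j\in I_{l+1}$. (If $I_{l+1}$ is empty, take any point of $U_l$.) Hence $J_l\ne\emptyset$ and $c_{l+1}>c_l$.

The procedure therefore stops at some stage $l_*$. Since $c_1\ge0$, the point $u_*$ minimizes $H$. By induction,

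$$
U_l=\big\{u:\ r_j(u)=c_{l'}\text{ for }j\in J_{l'},\,l'<l;\quad r_j(u)\ge c_l\text{ for }j\in I_l\big\}. \tag{16}
$$

Let $S_l=\operatorname{span}\{x_j:j\in J_1\cup\dots\cup J_l\}$, with $S_0=\{0\}$. We need two facts.

**(P1)** For $l<l_*$, we have $\max_{j\in J_l}\langle x_j,y\rangle>0$ for every nonzero $y\in S_l\cap S_{l-1}^\perp$.

Indeed, suppose this maximum is nonpositive. By (16), $\hat u+\epsilon y\in U_l$ for small $\epsilon>0$. Then $\langle x_j,y\rangle=0$ for all $j\in J_l$, so $y\perp S_l$ and $y=0$.

**(P2)** There are $q_j\ge0$ for $j\in I_{l_*}$, with $q_j=0$ unless $r_j(u_*)=1$, such that $u_*+\sum_jq_jx_j\in S_{l_*-1}$.

These are the KKT conditions for the least-norm point of (16) with $l=l_*$.

### B.2. Proof of Theorem 4.3

Write $r_j=r_j(u_*)$ and $\hat w_t=w_t-L_{t-1}u_*$. For $j=(i,k)$, let

$$
\omega_{j,t}=\frac{\pi_{i,t}e^{\langle x_j,w_t\rangle}}{nK},\qquad\text{so that}\qquad g_t=\sum_j\omega_{j,t}x_j.
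$$

By Theorem 3.5 these weights are bounded. With Assumption 4.1, that theorem also gives $\nu_{i,t}=L_t(\xi_i-1)+O(1)$. Hence $\omega_{j,t}\asymp A_t^{-r_j}e^{\langle x_j,\hat w_t\rangle}$, where $\asymp$ means equality up to constant factors.

We prove by induction on $l\le l_*$ that the projection of $\hat w_t$ onto $S_{l-1}$ is bounded. This is trivial for $l=1$. Assume it for $l$. Let $P$ be the projection onto $S_{l-1}^\perp$, and let $y_t=P\hat w_t$. Then

$$
\Delta y_t:=y_{t+1}-y_t=-\eta a_t\sum_{j\in I_l}\omega_{j,t}Px_j-\Delta L_tPu_*+Pe_t^w, \tag{17}
$$

and $\omega_{j,t}\asymp A_t^{-r_j}e^{\langle x_j,y_t\rangle}$ for $j\in I_l$.

**The case $l<l_*$.** Define

$$
\mathcal M_t=\{y\perp S_{l-1}:\langle x_j,y\rangle\le(r_j-c_l)L_{t-1}\text{ for all }j\in I_l\}.
$$

Since $r_j\ge c_l$ on $I_l$, these sets contain $0$ and increase with $t$. Let $y_t^\circ$ be the projection of $y_t$ onto $\mathcal M_t$, and put

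$$
\sigma_t=\|y_t-y_t^\circ\|,\qquad\phi_j=\langle x_j,y_t\rangle-(r_j-c_l)L_{t-1}.
$$

Let $v_t=(y_t-y_t^\circ)/\sigma_t$, or $v_t=0$ if $\sigma_t=0$. This sequence is predictable and bounded. We have

$$
\langle x_j,y_t-y_t^\circ\rangle\ge\phi_j,\qquad\omega_{j,t}\asymp A_t^{-c_l}e^{\phi_j},\qquad\sigma_t=O\big(\max_{j\in I_l}(\phi_j)_+\big),
$$

where the last relation is Hoffman's bound. Since $a_t$ and the weights are bounded, (17) gives

$$
\|\Delta y_t\|^2\le O(a_t)\sum_{j\in I_l}\omega_{j,t}+O(a_t/A_t)+3\|e_t\|^2.
$$

When $\sigma_t\ge1$, we have $\sigma_{t+1}\le\|y_{t+1}-y_t^\circ\|\le\sigma_t+\langle v_t,\Delta y_t\rangle+\|\Delta y_t\|^2/(2\sigma_t)$. Thus, for some constant $\kappa$,

$$
\sigma_{t+1}-\sigma_t\le\frac{a_t}{\sigma_t}\Big[-\eta\sum_{j\in I_l}\omega_{j,t}(\phi_j-\kappa)+\frac{\kappa\sigma_t}{A_t}\Big]+\langle v_t,e_t^w\rangle+2\|e_t\|^2.
$$

Consider the bracket when $\sigma_t$ is large, so that $\phi=\max_j\phi_j$ is large too.

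- Each summand contributes at most $O(A_t^{-c_l})$, because $(\kappa-x)e^x$ is bounded above.
- The summand attaining $\phi$ contributes $-\Omega(A_t^{-c_l}\phi e^\phi)$.
- The last term is $O(A_t^{-c_l}\phi)$, because $c_l<1$.

So the bracket is nonpositive whenever $\sigma_t$ exceeds some constant $\bar\sigma\ge1$.

The error terms have bounded partial sums by Lemma 3.4(d), and $\sigma_{t+1}\le\sigma_t+O(1)$ always. Summing from the last time at which $\sigma$ was at most $\bar\sigma$, or from time 1, shows that $\sigma_t=O(1)$.

For $j\in J_l$, this gives $\langle x_j,y_t\rangle=\phi_j\le\sigma_t=O(1)$. By (P1) and compactness of the unit sphere, the projection of $y_t$ onto $S_l\cap S_{l-1}^\perp$ is bounded. The induction is complete.

**The case $l=l_*$.** By (17) and (P2),

$$
\langle y_t,\Delta y_t\rangle=\sum_{j\in I_{l_*}}\big(q_j\Delta L_t-\eta a_t\omega_{j,t}\big)\langle x_j,y_t\rangle+\langle y_t,e^w_t\rangle.
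$$

Put $x=\langle x_j,y_t\rangle$. Then $a_t\omega_{j,t}\asymp\Delta L_tA_t^{1-r_j}e^x$, with $r_j\ge1$.

- If $x\le0$, the $j$-th term is at most $O(\Delta L_t|x|e^x)=O(\Delta L_t)$.
- If $x>0$ and $q_j=0$, the term is negative.
- If $x>0$ and $q_j>0$, then $r_j=1$. The term is at most $\Delta L_t\,x(q_j-ce^x)$ for some $c>0$, which is at most $O(\Delta L_t)$.

By Lemma 3.4(c), $\sum_{s\le t}\|\Delta y_s\|^2=O(L_t)$. With Lemma 3.4(d), we obtain $\|y_{t+1}\|^2=O(L_t+\max_{s\le t}\|y_s\|)$. Hence $\|y_t\|=O(\sqrt{L_t})$. Since $\hat w_t-y_t$ and $\Delta L_t$ are bounded, the theorem follows. ∎

### B.3. Proof of Theorem 4.4

Use Section A.4 with $u=u_C$ and zero offset, and let $V_t=W_t/C+D_t/A_t$. Since $D_{t-1}\ge0$,

$$
V_t-V_{t-1}\le\frac{W_t-W_{t-1}}C+\frac{D_t-D_{t-1}}{A_t}.
$$

We have $\pi^\circ_{i,t}\le A_t$ and $\pi_{i,t}\le2A_t$. So Lemma A.1, (11) and Lemma 3.4(c) give

$$
V_t\le\sum_{s\le t}\Big[\frac{a_s}{A_s}\big(F(w_s^\circ,\nu_s^\circ)-F_s\big)-\frac{\Delta L_s}{C}\langle u,w_s-L_su\rangle\Big]+O(L_t+N_t).
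$$

By direct substitution, $F(w^\circ_s,\nu_s^\circ)\le1+L_s(H(u)-1)$. By (6) and (7), $F_s\ge L_s\big(H(w_s/L_s)-1\big)-1-\log K$. Since $-u/C\in\partial H(u)$, it follows that

$$
F(w_s^\circ,\nu_s^\circ)-F_s\le L_s\big(H(u)-H(w_s/L_s)\big)+O(1)\le\frac1C\langle u,w_s-L_su\rangle+O(1).
$$

The two inner products cancel up to the factor $\Delta L_s-a_s/A_s$. This factor lies in $[0,\,a_s(1/A_{s-1}-1/A_s)]$ and is therefore summable. Hence $V_t=O(L_t+N_t)$. As $N_t=O(1+\max_{s\le t}\sqrt{V_s})$, we conclude that $V_t=O(L_t)$ and $N_t=O(\sqrt{L_t})$. ∎

### B.4. Proof of Proposition 4.5

**Gradient flow.** Optimality of $v$ gives $v=-\eta\operatorname{avg}_i\bar x_i$, where $\bar x_i\in\operatorname{conv}\{x_{ik}\}_k$ and $\langle\bar x_i,v\rangle=h_i(v)$. The convex function

$$
f(w)=\operatorname{avg}_i\big[\log m_i(w)-\langle\bar x_i,w\rangle\big]
$$

satisfies $f\ge-\log K$ and $f(tv)\le0$. Therefore

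$$
\frac d{dt}\frac{\|w-tv\|^2}{2\eta}=-\langle\nabla f(w),w-tv\rangle\le f(tv)-f(w)\le\log K.
$$

**The flow (9).** Now $v=-\eta\operatorname{avg}_i\xi_i\bar x_i$, with $\xi=\ell(v)$ and $\bar x_i$ as above. Let $b=\xi-\mathbf 1$ and

$$
f(w,\nu)=\operatorname{avg}_i\big[e^{-\nu_i}m_i(w)-\xi_i(\langle\bar x_i,w\rangle-\nu_i)\big].
$$

This function is convex. It is bounded below because $m_i(w)\ge e^{\langle\bar x_i,w\rangle}/K$. Also $f(tv,tb)\le1$, because $h_i(v)\le b_i$, with equality when $\xi_i>0$. Therefore

$$
\frac d{dt}\Big[\frac{\|w-tv\|^2}{2\eta}+\frac12\operatorname{avg}_i(\nu_i-tb_i)^2\Big]=-\big\langle\nabla f,(w-tv,\nu-tb)\big\rangle\le1-\inf f.
$$

In both cases, $\|w-tv\|^2=O(t)$.

**The example.** Take $K=1$, $x_1=(-1,0)$, and $x_i=\epsilon(1,-1)$ for $i\ge2$. The vector $(1,2)$ separates these data. By strong convexity, both minimizers $v$ depend continuously on $\epsilon$. At $\epsilon=0$ they equal $(\eta/n,0)$ and $(\eta/(n+\eta),0)$. So for small $\epsilon>0$, both satisfy $\langle x_i,v\rangle>0$ for all $i\ge2$, and these $n-1$ anchors are misclassified at all large times. ∎
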